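\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{\LARGE\bf A Sharp Fidelity Threshold for Warm Starts\\ in the Variational Quantum Eigensolver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for the variational quantum eigensolver (VQE) assume a warm start. The known basin of attraction of Riemannian gradient descent consists of states with ground-state fidelity at least $1/2$. We prove that this constant is a computational threshold. First, for a gapped lattice Hamiltonian with a unique ground state, finite-shot Pauli measurements of \emph{any} state with fidelity $1/2+\eta$ give the ground energy to inverse-polynomial error in classical quasi-polynomial time. Second, at fidelity $1/2-\eta$ the same task is NP-hard under randomized reductions, even in two dimensions and with error $n^{0.99}$ on $n$ sites. Third, if the ground space may be degenerate, NP-hardness persists at fidelity $1-\eta$, and it holds against algorithms that can sample the warm start and query its amplitudes. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the black-box dequantization of ground-energy estimation cannot be extended from constant relative error to constant absolute error. For bounded-degree Hamiltonians we determine the cost of doing so: it is $2^{\widetilde\Theta(\sqrt n)}$ under the exponential time hypothesis. On all our hard instances, a constant-depth measurement of a constant number of copies of the warm start returns the exact ground energy with high probability.
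\end{abstract}

\section{Introduction}

The variational quantum eigensolver (VQE) \cite{peruzzo} estimates the ground energy $E_0$ of a Hamiltonian $H$. It prepares a trial state, measures Pauli observables, and processes the outcomes classically. Computing $E_0$ is intractable in general, so guarantees usually begin with a warm start $\rho$. Its quality is measured by the fidelity
\begin{equation}
F=\tr(\Pi_0\rho),
\end{equation}
where $\Pi_0$ projects onto the ground space. Phase estimation recovers $E_0$ from $O(1/F)$ copies of $\rho$, but it processes them coherently. VQE and dequantized algorithms try to manage with classical data about the state.

Qin \cite{qin} recently analyzed VQE as Riemannian gradient descent (RGD) on the unitary group, and proved linear convergence from the basin
\begin{equation}\label{basin}
\tr(H\rho)-E_0\le \Delta/2 ,
\end{equation}
where $\Delta$ is the gap above the possibly degenerate ground space. Condition \eqref{basin} enters that proof through its consequence $F\ge1/2$. Each step of RGD uses an exact gradient, which is an exponentially large matrix. This leaves two questions. What is a warm start worth to an algorithm that sees only classical data about it? Does the number $1/2$ have a meaning beyond one proof?

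Earlier results on estimating $E_0$ from a warm start are of two kinds. We compare them in units in which each local term has constant norm, so that $\|H\|$ grows linearly with the number $n$ of sites. A fixed target such as chemical accuracy is then a constant absolute error.
\begin{itemize}
\item \textbf{Classical algorithms.}
\begin{itemize}
\item \textit{General warm starts.} Gharibian and Le Gall \cite{gl}, and later Le Gall \cite{legall}, use samples and amplitudes of the warm start. For constant $F$, they reach an error equal to any constant fraction of $n$ in polynomial time.
\item \textit{Shallow warm starts.} Zhang, Wu and Yuan \cite{zwy} reach constant absolute error on gapped lattices when $F\ge1/2$ and the warm start is prepared by a known constant-depth circuit. They ask what happens at smaller fidelity, and for warm starts that are available only through a quantum process.
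\end{itemize}
\item \textbf{Hardness results.}
\begin{itemize}
\item \textit{Explicit instances.} The problem is BQP-hard at inverse-polynomial error \cite{gl,cade,waite}. These reductions do not reach constant absolute error: taking many copies adds the promise gaps, but multiplies the fidelities.
\item \textit{Oracle Hamiltonians.} Hamoudi, Le Borgne and Sridhara \cite{hamoudi} prove barriers to dequantization when the Hamiltonian itself is given by an oracle.
\end{itemize}
\end{itemize}
For an explicit local Hamiltonian and a general warm start, these results do not decide the complexity at constant absolute error. Our contributions are the following.
\begin{itemize}
\item \textbf{A sharp threshold:} For gapped lattice Hamiltonians with a unique ground state, Pauli shots give $E_0$ in quasi-polynomial time when $F\ge 1/2+\eta$ (Theorem~\ref{thm:easy}). When $F\ge1/2-\eta$ is all that is promised, even a very coarse estimate is NP-hard (Theorem~\ref{thm:hard}).
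\item \textbf{A limit on dequantization:} For degenerate ground spaces, the problem is NP-hard in the access model of \cite{gl} even at fidelity $1-\eta$. It is at least as hard as factoring inside the basin \eqref{basin} (Theorem~\ref{thm:sq}).
\item \textbf{The optimal exponent:} For bounded-degree Hamiltonians, constant absolute error costs classical time $2^{\widetilde\Theta(\sqrt n)}$ in that model, assuming the exponential time hypothesis (Theorem~\ref{thm:tight}).
\end{itemize}

\noindent{\bf Notation}: We write $\|\cdot\|$ for the operator or Euclidean norm, $\|\cdot\|_1$ for the trace norm, and $|v|$ for the Hamming weight of a bit string. The weight of a Pauli string is its number of non-identity factors. ETH denotes the randomized exponential time hypothesis: for some $c>0$, no bounded-error algorithm decides 3-SAT on $s$ variables in time $2^{cs}$. By sparsification, one may restrict to formulas with $O(s)$ clauses \cite{ipz}.

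\section{Energy Estimation from Finite-Shot Pauli Measurements}

A \emph{lattice Hamiltonian} acts on a box of $n$ sites in $\mathbb Z^d$, with $O(1)$ qubits per site. It has the form $H=\sum_{j=1}^n h_j$, where $h_j$ has norm $O(1)$ and acts within distance $O(1)$ of site $j$. The dimension and these bounds are fixed. Our lower bounds hold once the bounds are sufficiently large absolute constants.

An algorithm receives $H$ explicitly. It sees the warm start in one of two ways.
\begin{itemize}
\item \textbf{Pauli shots.} The algorithm names a Pauli string $P$ of any weight and receives an independent $\pm1$ outcome with mean $\tr(\rho P)$. This is the measurement model of \cite{qin}, extended to adaptively chosen strings that need not occur in $H$.
\item \textbf{Sample-and-query access.} The warm start is a unit vector $\phi$. The algorithm may read any amplitude $\phi_x$, or draw $x$ with probability $|\phi_x|^2$. This is the model of \cite{gl}.
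\end{itemize}
The second model simulates the first with polynomial overhead. Indeed, for a sampled $x$, the ratio $(P\phi)_x/\phi_x$ has mean $\bra\phi P\ket\phi$ and second moment at most $1$.

An algorithm \emph{reaches error $\varepsilon$} on a class of instances if, on each of them, its output is within $\varepsilon$ of $E_0$ with probability at least $2/3$.

\subsection{Fidelity Above One Half}

\begin{theorem}\label{thm:easy}
Let $H$ be a lattice Hamiltonian with a unique ground state and gap at least $\Delta_0\in(0,1]$. Let $\rho$ be any state with $F\ge1/2+\eta$, where $\eta>0$. Given $\Delta_0$, $\eta$ and $\varepsilon\in(0,1)$, a classical algorithm with Pauli shots reaches error $\varepsilon$ in time
\[
\exp\Big(O\Big(\big(\Delta_0^{-1}\log\tfrac{n}{\eta\varepsilon}\big)^d\Big)\Big).
\]
\end{theorem}

Appendix~\ref{app:easy} contains the proof. A state of energy at most $E_0+(1/2-\eta)\Delta$ has $F\ge1/2+\eta$. Hence, at constant gap, no further optimization is needed once VQE is inside the basin \eqref{basin} by an inverse-polynomial margin. The state may be mixed, and may come from a deep or noisy circuit.

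The algorithm replaces each $h_j$ by a local operator that has the ground state as an approximate eigenvector. It then adds up the \emph{medians} of these operators in $\rho$, where VQE would add up means. The filtered operators go back to Hastings \cite{hastings}, and Chen and King use them to read observables from a ground state \cite{chenking}. A median is correct only when the ground state holds a majority of the weight. The next theorem shows that no efficient estimator avoids this requirement.

\subsection{Fidelity Below One Half}

\begin{theorem}\label{thm:hard}
Fix $\eta,\beta\in(0,1/2)$. Consider two-dimensional lattice Hamiltonians with commuting terms, a unique ground state and $\Delta\ge1$, together with pure warm starts with $F\ge1/2-\eta$. If a classical algorithm with Pauli shots reaches error $n^{1-\beta}$ in polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$. Under ETH, there is $c>0$ such that no such algorithm runs in time $2^{n^c}$.
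\end{theorem}

Appendix~\ref{app:hard} contains the proof. Since the terms commute, a constant-depth circuit measures all of them. The least energy seen on $O(1/F)$ copies of the warm start equals $E_0$ with high probability. Coherent processing of the warm start therefore has at most a quasi-polynomial advantage above $F=1/2$, and under ETH an advantage $2^{n^{\Omega(1)}}$ below it.

\paragraph{Mechanism of the Threshold.}
The hard Hamiltonian has two sectors. The first holds a single state of energy $1$. In the second, the energy is twice the number of defects, and a state without defects exists exactly when a given formula is satisfiable. The satisfying assignment is stored in the holonomies of a gauge field, where few-body observables cannot see it. Such observables also see only low moments of the number of defects. These moments can be made to agree for a state that usually has no defect and a state that usually has one.

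The ground state lies in different sectors for the two answers. The warm start therefore divides its weight equally between the sectors, and this gives the value $1/2$.

The construction combines lattice gauge Hamiltonians \cite{kitaev}, permutation branching programs \cite{barrington}, and a variant of \v Spalek's dual polynomial for OR \cite{spalek}. Witnesses with simulatable local views come from cryptography \cite{isw,bg}. Those alone do not suffice here, because the simulated data must belong to a valid warm start for \emph{both} answers.

\section{Degenerate Ground Spaces and the Limits of Dequantization}

\subsection{Lattice Hamiltonians}

The convergence theory of \cite{qin} allows a degenerate ground space. Theorem~\ref{thm:easy} does not extend to this case, even with the stronger form of access.

\begin{theorem}\label{thm:sq}
Fix $\eta,\beta\in(0,1/2)$. Consider two-dimensional lattice Hamiltonians with commuting terms and $\Delta\ge1$, and classical algorithms with sample-and-query access to the warm start $\phi$.
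\begin{enumerate}
\item \textbf{(High fidelity.)} If error $n^{1-\beta}$ can be reached in polynomial time whenever $F\ge1-\eta$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. Under ETH, time $2^{n^c}$ is insufficient for some $c>0$.
\item \textbf{(Inside the basin.)} If error $\eta/30$ can be reached in polynomial time whenever $\bra\phi H\ket\phi-E_0\le\eta$, then $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:sq} contains the proof. Part 1 shows that the polynomial-time algorithms of \cite{gl,legall} cannot be improved from error $0.01n$ to error $n^{0.99}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In part 2, the mean energy of the warm start is already within $\eta$ of $E_0$. An efficient method that improves this by a factor of $30$ would factor integers.

The additional ingredient is Lemma~\ref{lem:gauss}, which applies to any local Hamiltonian with $\|H\|=O(n)$. After each qubit is encoded in four qubits, there is a pure warm start whose samples and amplitudes reveal only few-body expectation values of the original one. Its amplitudes are correlated Gaussians, as in lower bounds for Forrelation \cite{aa}.

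\subsection{The Optimal Exponent}

We now drop the lattice. A Hamiltonian on $n$ qubits has \emph{bounded degree} if each term has norm $O(1)$ and acts on $O(1)$ qubits, and each qubit occurs in $O(1)$ terms. Its Pauli expansion $H=\sum_k\alpha_kP_k$ then satisfies $W:=\sum_k|\alpha_k|=O(n)$.

\begin{theorem}\label{thm:tight}
Fix $\eta\in(0,1/2)$ and consider bounded-degree Hamiltonians on $n$ qubits.
\begin{enumerate}
\item \textbf{(Upper bound.)} If $F\ge\eta$, a classical algorithm with Pauli shots reaches error $\varepsilon$ in time $\poly(n)\,2^{O(\sqrt{n/\varepsilon})}$.
\item \textbf{(Lower bound.)} Under ETH, no classical algorithm with sample-and-query access reaches error $1/3$ in time $2^{o(\sqrt n/\log^{3/2}n)}$. This holds even if the terms commute, $\Delta\ge1$ and $F\ge1-\eta$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:tight} contains the proof. Part 1 is the sampling method of \cite{legall}, used with a Chebyshev polynomial at the edge of the spectrum. Part 2 shows that its exponent is optimal up to logarithmic factors, in both access models.

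\section{Conclusion}

For gapped lattice systems with a unique ground state, the condition $F\ge1/2$ behind the RGD basin marks the point at which Pauli shots begin to determine the ground energy efficiently. For degenerate ground spaces, no constant fidelity below $1$ suffices, even when the amplitudes can be read.

The lower bounds keep $H$ explicit but treat the warm start as a black box. They make no claim about warm starts with a known short description, such as product states or matrix product states. Theorem~\ref{thm:hard} also uses the fact that a shot returns a single bit. We do not know whether it remains true under sample-and-query access, or when every qubit is read out in each shot.

\appendix

\section{Proof of Theorem~\ref{thm:easy}}\label{app:easy}

Rescale by a constant so that $\|h_j\|\le1$. Since the ground state is unique, $\Pi_0h_j\Pi_0=e_j\Pi_0$ for numbers $e_j$ with $\sum_je_j=E_0$. It suffices to find each $e_j$ to within $\theta=\varepsilon/n$.

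Fix $j$, and let $H_r$ be the sum of the terms supported within distance $r$ of site $j$. The Lieb--Robinson bound (see \cite{hhkl}) gives constants $C,\nu,c>0$ such that
\begin{equation}\label{lr}
\|e^{iHt}h_je^{-iHt}-e^{iH_rt}h_je^{-iH_rt}\|\le Ce^{\nu|t|-cr}.
\end{equation}
Put $\zeta=\eta\theta/12$ and $\tau=\Delta_0^{-1}\sqrt{2\log(1/\zeta)}$. For $t\sim\mathcal N(0,\tau^2)$, define
\[
A=\E\, e^{iHt}h_je^{-iHt},\qquad B=\E\, e^{iH_rt}h_je^{-iH_rt}.
\]
Then $A\Pi_0=e^{-\tau^2(H-E_0)^2/2}h_j\Pi_0$, so the gap gives $\|(A-e_j)\Pi_0\|\le\zeta$. The event $|t|>\tau^2\Delta_0$ has probability at most $2\zeta$. Outside it, \eqref{lr} is at most $\zeta$ for a suitable $r=O(\Delta_0^{-1}\log(1/\zeta))$. Hence $\|A-B\|\le5\zeta$ and
\[
\|(B-e_j)\Pi_0\|\le6\zeta=\eta\theta/2 .
\]

Let $Q$ be the spectral projector of $B$ for the complement of $[e_j-\theta,e_j+\theta]$. The last bound gives $\|Q\Pi_0\|\le\eta/2$. Any two projectors satisfy $\|Q+\Pi_0\|\le1+\|Q\Pi_0\|$, so
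\begin{equation}\label{minority}
\tr(\rho Q)\le1+\eta/2-F\le1/2-\eta/2 .
\end{equation}

The operator $B$ acts on $q=O(r^d)$ qubits. Estimate every non-identity Pauli expectation on them to within $\eta\,4^{-q-1}$, with total failure probability at most $1/(3n)$. This yields a Hermitian matrix $\hat\rho$ of trace one that is within $\eta/4$ of the true marginal in trace norm.

Let $\hat e_j$ be the least $x$ with $\tr(\hat\rho\,\mathbf 1[B\le x])\ge1/2$. By \eqref{minority}, this trace is at most $1/2-\eta/4$ for $x<e_j-\theta$, and at least $1/2+\eta/4$ for $x=e_j+\theta$. Thus $|\hat e_j-e_j|\le\theta$. We output $\sum_j\hat e_j$. The shots, and the computation and diagonalization of each $B$, take total time $2^{O(q)}\poly(n/(\eta\varepsilon))$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

From here on, $K$ is the least even integer with $K\ge8/\eta$. We use Lemmas~\ref{lem:code} and~\ref{lem:dual} of Appendix~\ref{app:aux}.

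By Valiant and Vazirani \cite{vv}, 3-SAT on $s$ variables reduces, with bounded error, to $\poly(s)$ instances of the following problem. Given a circuit $\Phi$ with $s$ inputs and size $\poly(s)$, promised to have at most one satisfying assignment, decide whether it has one. Set $b=0$ if $\Phi$ has a satisfying assignment $z^\star$, and $b=1$ otherwise.

\paragraph{Step 1: The Hamiltonian.}
Put $w=s$. Take $m$ and the distributions $\nu_0,\nu_1$ from Lemma~\ref{lem:dual} with $k=3w$. Apply Lemma~\ref{lem:code} to the circuit with public inputs $\tau\in\{0,1\}$ and $v\in\{0,1\}^m$, and private input $z$, that accepts in exactly three cases:
\[
(\tau=1,\ v=0,\ z=0),\qquad(\tau=0,\ v\ne0,\ z=0),\qquad(\tau=0,\ v=0,\ \Phi(z)=1).
\]
Define
\[
H'=2H_{\rm code}+\hat\tau+2\sum_{j=1}^m\hat v_j .
\]
Its terms commute and its eigenvalues are integers. The eigenspaces below energy $2$ are spanned by $\ket{1,0,0}$, with energy $1$, and, if $b=0$, by $\ket{0,0,z^\star}$, with energy $0$. So the ground state is unique, its energy is $b$, and the gap is at least $1$.

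Let $H'$ have $n_0$ sites, and place $R=\lceil(3n_0)^{1/\beta}\rceil$ copies side by side. The resulting Hamiltonian has $n=Rn_0=\poly(s)$ sites, a unique ground state, gap at least $1$, and ground energy $bR$. Since $n^{1-\beta}\le R/3$, an estimate with this error determines $b$.

\paragraph{Step 2: The warm start.}
Define a distribution $p_b$ on accepted inputs $y=(\tau,v,z)$. With probability $1/2$, take $y=(1,0,0)$. Otherwise take $\tau=0$ and $v\sim\nu_b$, with $z=z^\star$ if $v=0$ and $z=0$ if not. Since $\nu_1$ never produces $v=0$, the distribution $p_1$ is defined and can be sampled for every $\Phi$. Put
\[
\ket{\phi_b}=\sum_y\sqrt{p_b(y)}\,\ket y^{\otimes R}.
\]
For the true value of $b$, this state has fidelity at least $\frac12(1-7/K)\ge1/2-\eta$.

Let $S$ be a set of at most $w$ qubits, and apply part 3 of Lemma~\ref{lem:code} in each copy. The cross terms vanish in the reduced state on $S$. Each diagonal term depends only on a fixed set of at most $3w$ public bits, and these bits have the same law under $p_0$ and $p_1$. Hence, when $b=0$, the states $\phi_0$ and $\phi_1$ agree on $S$.

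For either answer, we can therefore estimate any Pauli expectation of $\phi_b$ of weight at most $w$ without knowing $b$. We sample $y\sim p_1$ and use part 4 of Lemma~\ref{lem:code}. Error $\delta$ costs time $\poly(n,1/\delta)$.

\paragraph{Step 3: Suppressing long Pauli strings.}
A generic two-dimensional subspace of $\mathbb C^4$ meets each eigenspace of each non-identity two-qubit Pauli string only at $0$. Indeed, there are $30$ such eigenspaces, each of dimension two. Fix an isometry $V:\mathbb C^2\to\mathbb C^4$ onto such a subspace, with entries in $\mathbb Q(i)$. Then
\[
\kappa:=\max_{P\ne I}\|V^\dagger PV\|<1 .
\]
Encode every qubit of $\phi_b$ by $V$. Conjugate each term of the Hamiltonian by $V$ on its support, and add $2R'(I-VV^\dagger)$ with $R'=1$ on each pair of qubits. The terms still commute. In each copy of $H'$, states orthogonal to the encoded space have energy at least $2$. So the ground energy, its uniqueness, the bound on the gap and the fidelity are all preserved. This is our final instance.

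\paragraph{Step 4: Simulation.}
Suppose the algorithm runs in time $T\ge n$, and let $k_0=\lceil\log(100T)/\log(1/\kappa)\rceil$. A Pauli string that acts on more than $k_0$ pairs has expectation at most $1/(100T)$ in absolute value. We answer it with a fair coin.

Any other string pulls back to an operator of norm at most $1$ on at most $k_0$ qubits. This operator is a combination of $4^{k_0}=\poly(T)$ Pauli strings, with coefficients at most $1$ in absolute value. If $k_0\le w$, Step 2 estimates its expectation to within $1/(100T)$, with failure probability at most $1/(100T)$. We answer with a coin of that bias.

The simulated run is within $0.02$ of the real run in total variation. It decides $b$ with probability above $0.6$ in time $\poly(T)$. The condition $k_0\le w$ holds for large $s$ whenever $\log T=o(s)$. Since $n=\poly(s)$, this covers polynomial $T$, and also $T=2^{n^c}$ for small $c$. Both claims follow. \qed

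\section{Proof of Theorem~\ref{thm:sq}}\label{app:sq}

In each part we construct a Hamiltonian and a mixed warm start whose Pauli expectations of weight at most $w$ can be estimated without knowing the answer. Lemma~\ref{lem:gauss} then gives a pure warm start with the same fidelity and energy up to $o(1)$. It also simulates any algorithm of time $T$ in time $\poly(T)$, provided $\log T=o(w)$. Its encoding preserves the eigenvalues, the lattice and the commutation of the terms.

\paragraph{Part 1.}
Repeat Steps 1 and 2 of Appendix~\ref{app:hard} without the bit $\tau$ and its accepting case. Use $H'=2H_{\rm code}+\sum_j\hat v_j$. The ground energy of $H'$ is again $b$, and the gap is at least $1$. The accepted inputs with $|v|=b$ give ground states.

On $R$ copies, take $\rho=\E(\ket y\bra y)^{\otimes R}$, where $y=(v,z)$ and $v\sim\nu_b$. Its fidelity is at least $1-7/K\ge1-7\eta/8$. Its short Pauli expectations are estimated as in Step 2. With $w=s$, the conclusions follow as in Step 4.

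\paragraph{Part 2.}
Take an input of length $s$ to a language in $\mathrm{NP}\cap\mathrm{coNP}$. Let $b\in\{0,1\}$ be the answer, and put $w=s$ and $k=3w$. Apply Lemma~\ref{lem:code} to the circuit that accepts $(v,z)$ in two cases:
\begin{itemize}
\item $|v|>K$ and $z=0$;
\item $|v|\in\{0,1\}$ and $z$ certifies that the answer is $|v|$.
\end{itemize}
Set $H=2H_{\rm code}+K^{-1}\sum_j\hat v_j$. Its ground energy is $b/K$. All other eigenvalues are at least $1+1/K$, so $\Delta\ge1$.

Let $\rho=\E\ket{v,z}\bra{v,z}$ with $v\sim\nu_b$. Here $z$ is a fixed certificate if $|v|=b$, and $z=0$ otherwise. By Lemma~\ref{lem:dual},
\[
\tr(H\rho)-E_0\le7/K\le7\eta/8 .
\]
To estimate a Pauli expectation on a set $S$ of at most $w$ qubits, compute the set $J$ of Lemma~\ref{lem:code} and draw $v\sim\nu_1$. Then set $K+1$ bits of $v$ outside $J$ to one. The input $(v,0)$ is now accepted, and $v_J$ has the correct law. Part 4 of that lemma therefore gives the estimate, with no certificate needed.

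Finally, $K\le9/\eta$ implies $\eta/30<1/(2K)$. An estimate of $E_0$ with error $\eta/30$ thus determines $b$. \qed

\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\paragraph{Upper bound.}
We may assume $\varepsilon\le W$. For $a\in[-W,W]$, let
\[
q_a(x)=\mathsf T_t\big(1+(a-x)/W\big)^2,
\]
where $\mathsf T_t$ is the Chebyshev polynomial of degree $t$. If $E_0\ge a$, then $\tr(\rho\,q_a(H))\le1$. If $E_0\le a-\varepsilon/2$, then
\[
\tr(\rho\,q_a(H))\ge\eta\,\mathsf T_t\big(1+\varepsilon/(2W)\big)^2\ge3
\]
for a suitable $t=O(\sqrt{W/\varepsilon})$.

As a polynomial in $x/W$, the function $q_a$ has coefficients of total absolute value $2^{O(t)}$. The operator $(H/W)^j$ is the mean of a product of $j$ independent signed Pauli strings, each drawn with probability $|\alpha_k|/W$. Such a product is a Pauli string times a phase, so one shot gives an unbiased estimate of modulus $1$. Hence $2^{O(t)}$ shots distinguish the two cases. Testing a grid of values $a$ with spacing $\varepsilon/2$ locates $E_0$ to within $\varepsilon$.

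\paragraph{Lower bound.}
We replace Lemma~\ref{lem:code} by a smaller classical construction, based on packed secret sharing \cite{fy}.

Let $\Phi$ be a 3-CNF formula with $s$ variables and $O(s)$ clauses. Write the condition ``$r=1$ or $\Phi(z)=1$'' as a circuit of size $O(s)$. Giving one coordinate to each input and each AND gate turns it into a system in vectors $x,y\in\mathbb F_2^k$, with $k=\Theta(s)$ and $x_1=r$. The system consists of $O(k)$ equations that are affine in the $x_i$, the $y_i$ and the products $x_iy_i$. A solution with $x_1=1$ is known. A solution with $x_1=0$ exists exactly when $\Phi$ is satisfiable.

Choose a field of size $2^h\in[5k,10k)$ and distinct elements $a_1,\dots,a_k,c_1,\dots,c_{4k}$. Encode a solution by uniformly random polynomials $X,Y$ of degree less than $2k$ with $X(a_i)=x_i$ and $Y(a_i)=y_i$. \emph{Packet} $j$ consists of the bits of $X(c_j)$, the bits of $Y(c_j)$, and the $h^2$ products of a bit of the first with a bit of the second. The law of any $k$ packets does not depend on the solution.

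The product $X(c_j)Y(c_j)$ is linear over $\mathbb F_2$ in the bits of packet $j$. Since $XY$ has degree less than $4k$, the values $(XY)(a_i)$ are also linear in the packet bits. The degree bounds, the conditions $X(a_i),Y(a_i)\in\mathbb F_2$ and the original system thus become $O(kh)$ parity equations in $O(kh^2)$ packet bits. Add $m=O(k^2)$ bits $v$ as in Lemma~\ref{lem:dual}, and the parity equation $x_1=|v|\bmod2$.

We check each parity equation on its own expander, of constant degree and edge expansion $c>0$ \cite{hlw}. Its size is proportional to the length of the equation. Attach the bits and the constant of the equation to distinct vertices, and attach $0$ to the other vertices. Put a new bit on each edge. At each vertex, require the incident edge bits to sum to the attached value. These requirements can be met exactly when the equation holds, and we choose the edge bits uniformly among the solutions.

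Now delete $w$ edges of this graph. The law of their bits is uniform, subject to one parity condition for each remaining component. The condition for the largest component follows from the others. By expansion, the other components contain at most $2w/c$ vertices in total. So these edge bits reveal only $O(w)$ attached values.

Copy each bit along a chain of equality constraints, so that every bit occurs in $O(1)$ constraints. There are now $N=O(k^2h^3)=O(s^2\log^3s)$ bits. Let $H$ be $|v|$ plus twice the number of violated product, equality and vertex constraints. Its ground energy is $b=0$ if $\Phi$ is satisfiable and $b=1$ otherwise. Its gap is at least $1$.

Let $\rho$ be the following diagonal state. Draw $v\sim\nu_b$. If $|v|$ is odd, encode the known solution; if $v=0$, encode a solution with $x_1=0$. The fidelity is at least $1-7/K$.

For a small constant $c'>0$, the law of any $c'k$ bits depends on at most $k$ packets and $k$ bits of $v$. It is therefore the same as for $v\sim\nu_1$, which we can sample without solving $\Phi$. By Lemma~\ref{lem:gauss}, an algorithm of time $2^{o(s)}$ on the encoded instance decides $\Phi$ in time $2^{o(s)}$. That instance has $n=4N$ qubits, and $\sqrt n/\log^{3/2}n=O(s)$. \qed

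\section{Auxiliary Material}\label{app:aux}

\begin{lemma}\label{lem:code}
Given a Boolean circuit $\mathcal C(u,z)$ with public input $u$ and private input $z$, and an integer $w\ge1$, one can construct in time $\poly(|\mathcal C|,w)$ a two-dimensional lattice Hamiltonian $H_{\rm code}$ with the following properties.
\begin{enumerate}
\item It is a sum of commuting projectors. Its kernel has an orthonormal basis $\ket{u,z}$ indexed by the accepted inputs.
\item Each public bit has a single-qubit projector $\hat u_j$, on its own site, that commutes with all terms and satisfies $\hat u_j\ket{u,z}=u_j\ket{u,z}$.
\item For each set $S$ of at most $w$ qubits, there is an efficiently computable set $J$ of at most $3|S|$ public indices such that the reduced state of $\ket{u,z}$ on $S$ depends only on $u_J$. For distinct accepted inputs, $\tr_{S^c}\ket{u,z}\bra{u',z'}=0$.
\item Given an accepted input and a Pauli string, one can sample in polynomial time a variable of modulus at most $1$ whose mean is the expectation of that string in $\ket{u,z}$.
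\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Constraints as permutations.}
Express acceptance by parity equations and constraints of the form $y_iy_j=0$. For an AND gate $c=ab$, introduce $a'=a+c$ and $b'=b+c$ over $\mathbb F_2$, and require $ca'=cb'=a'b'=0$. Let the variables be $y_1,\dots,y_M$. Add duplicates $y_{M+1},\dots,y_{2M}$ with the equations $y_j+y_{M+j}=0$. Accepted inputs correspond bijectively to solutions $y$. Only the original bits of $u$ count as public.

Write each constraint $e$ in the form
\begin{equation}\label{program}
\pi_{e,2M}^{y_{2M}}\cdots\pi_{e,1}^{y_1}(1)=t_e ,
\end{equation}
where each $\pi_{e,j}$ is the identity or a transposition of $\{1,2,3\}$. For a parity equation, use $(1\,2)$ on its variables, and take $t_e=1$ or $2$ for right side $0$ or $1$. For $y_iy_j=0$ with $i<j$, use $(1\,2)$ at $i$ and $M+i$, use $(2\,3)$ at $j$ and $M+j$, and take $t_e=1$. When the duplicates are correct, this product is a 3-cycle if $y_i=y_j=1$, and the identity otherwise.

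\textbf{The lattice.}
Put $\ell=3w+1$, and take a rectangular grid with edges directed rightward or upward. Choose \emph{boundary columns} $0=p_0<\dots<p_{2M}$, the last being the right side of the grid. \emph{Strip} $j$ runs from column $p_{j-1}$ to column $p_j$. Its width is $1$ if $y_j$ is public, and $\ell$ otherwise. Partition the rows into \emph{bands} of $\ell$ consecutive rows, one band for each constraint.

Each edge $a$ carries a \emph{gauge bit} $g_a$, except for vertical edges in boundary columns, where we set $g_a=0$. Each edge inside a band also carries three \emph{flow bits} $f_{a,1},f_{a,2},f_{a,3}$. Every bit is a qubit placed at the tail of its edge.

The gauge bits define a three-sheeted cover of band $e$. Its vertices are the pairs $(x,\sigma)$, with $x$ in the band and $\sigma\in\{1,2,3\}$. For an edge $a$ from $x$ to $x'$ in strip $j$, the edge $(a,\sigma)$ joins $(x,\sigma)$ to $(x',\pi_{e,j}^{g_a}(\sigma))$. The flow bits select a subgraph of this cover. Call a configuration \emph{valid} if it satisfies two conditions.
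\begin{itemize}
\item \emph{Flatness:} the gauge bits around each plaquette have even sum.
\item \emph{Degrees:} in each band $e$, the selected subgraph has odd degree exactly at $(x^L_e,1)$ and $(x^R_e,t_e)$. Here $x_e^L$ and $x_e^R$ are the lower left and lower right corners of the band.
\end{itemize}

We use two kinds of local involutions, called moves.
\begin{itemize}
\item Let $x$ lie in band $e$ and strip $j$, outside the boundary columns. The move $G_x$ flips the gauge bits incident to $x$. It also permutes the flow bits on the edges leaving $x$ by $\pi_{e,j}$. This relabels the sheets over $x$.
\item Let $p$ be a plaquette inside a band. If $p$ is flat, it lifts to three 4-cycles, indexed by the sheet $\sigma$ at its lower left corner. The move $L_{p,\sigma}$ flips the flow bits on cycle $\sigma$. If $p$ is not flat, the move does nothing.
\end{itemize}
The $G_x$ commute with each other, and so do the $L_{p,\sigma}$. Conjugation by $G_x$ permutes the three moves of each plaquette. Every move preserves the flatness of each plaquette, and preserves whether all three degree conditions hold over a given vertex.

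Consequently, the following local projectors commute: the flatness projector of each plaquette, the degree projector of each vertex, the operators $(I+G_x)/2$, and the operators $\prod_\sigma(I+L_{p,\sigma})/2$. Let $H_{\rm code}$ be the sum of their complements. Its kernel is spanned by the uniform superpositions over the orbits of valid configurations.

\textbf{The orbits.}
On strip $j$, a flat gauge field has the form $g_a=\varphi(x)+\varphi(x')$, for a unique function $\varphi$ that vanishes on the left boundary column. This function is constant on the right boundary column; call its value $y_j$. Equivalently, $y_j$ is the sum of the gauge bits along any row of the strip. The move $G_x$ flips $\varphi(x)$, so these moves act transitively on the flat fields with given $y$.

For a flat field, the cover of a band consists of three disjoint copies of that band. The two marked vertices lie in the same copy exactly when \eqref{program} holds. So a valid flow exists exactly when \eqref{program} holds. Two valid flows differ by a cycle, which is a sum of lifted plaquettes.

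Hence the orbits are sets $O_y$, one for each solution $y$. Let $\ket y$ be the uniform superposition over $O_y$. This proves part 1. For part 2, read the gauge bit on the bottom edge of a public strip, which no move changes.

For part 4, we can sample uniformly from $O_y$ by choosing $\varphi$ and then solving a linear system for the flow. Apply the Pauli string to the sampled configuration. Output the resulting phase if the new configuration lies in $O_y$, and $0$ otherwise.

\textbf{Reduced states.}
Call a row or column \emph{free} if neither it nor its neighbors contain a site of $S$. Edges that meet a free row or column carry no qubit of $S$. At most $3|S|$ rows and $3|S|$ columns are not free. So every band has a free row, and every strip of width $\ell$ has a free column in $(p_{j-1},p_j]$.

A free row determines $y$. This proves that the cross terms in part 3 vanish.

Let $J$ be the set of public $j$ for which column $p_j$ is not free. Suppose that two solutions $y,y'$ agree on $J$. We construct a unitary that acts outside $S$ and maps $\ket y$ to $\ket{y'}$.

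For each $j$ with $y_j\ne y_j'$, choose a free column in $(p_{j-1},p_j]$. Let $\mathcal F$ flip the gauge bits of all horizontal edges that end in the chosen columns. It preserves flatness and changes $y$ into $y'$.

In each band, one free row and the chosen columns form a tree. Choose a root for it. The tree lifts to three disjoint trees. The degree conditions at their non-root vertices determine the flow bits on the tree. They do so as a function of the gauge bits and non-tree flow bits on the edges that meet the tree. Let $\mathcal A$ add this function to the flow bits on the tree, in every band. Both $\mathcal A$ and $\mathcal F$ are involutions that act outside $S$.

Apply $\mathcal A\mathcal F\mathcal A$ to a configuration in $O_y$. It erases the flows on the trees, changes the gauge field, and recomputes those flows. We check the degree conditions.
\begin{itemize}
\item At non-root vertices of the trees, they hold by construction.
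\item At vertices off the trees, nothing has changed. Flipping $g_a$ affects only the head of the edge $a$, and that head lies on a tree.
\item Each copy of a band contains one root. The copy has an even number of odd-degree vertices. It also has an even number of marked vertices, because $y'$ is a solution. So the condition holds at the root.
\end{itemize}
Thus the involution $\mathcal A\mathcal F\mathcal A$ maps $O_y$ into $O_{y'}$. By symmetry it maps $O_{y'}$ into $O_y$, so it maps $\ket y$ to $\ket{y'}$. This completes part 3.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $K\ge8$ be even, let $k\ge1$, and put $m=1+2Kk^2$. There are efficiently samplable distributions $\nu_0,\nu_1$ on $\{0,1\}^m$ whose marginals agree on every set of $k$ coordinates. Under $\nu_b$, the weight $|v|$ is either $b$ or an odd integer greater than $K$, and
\[
\E\big[\,|v|\,\mathbf 1\{|v|>K\}\big]\le7 .
\]
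In particular, $|v|=b$ with probability at least $1-7/K$.
\end{lemma}

\begin{proof}
Take the nodes $x_0=1+K$ and $x_j=1+2Kj^2$ for $1\le j\le k$. Lagrange interpolation gives $q(1)=\sum_j\lambda_jq(x_j)$ for all polynomials $q$ of degree at most $k$. The coefficients satisfy
\[
\lambda_0=\prod_{i=1}^k\frac{2i^2}{2i^2-1}\le\frac{\pi/\sqrt2}{\sin(\pi/\sqrt2)}<3,
\qquad
|\lambda_j|=\frac{1}{2j^2-1}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac2{j^2}\quad(j\ge1).
\]
So $\sum_j|\lambda_j|<7$. Put $c_j=\lambda_j/x_j$, with positive and negative parts $c_j^\pm$. For a polynomial $p$ of degree at most $k$, apply the interpolation formula to $q(x)=(p(x)-p(0))/x$. This gives
\[
p(1)+\sum_jc_j^-\,p(x_j)=\Big(1-\sum_jc_j\Big)p(0)+\sum_jc_j^+\,p(x_j).
\]
The coefficients on each side are nonnegative, and they sum to $1+\sum_jc_j^-\ge1$. After normalization, the left side defines the law of $|v|$ under $\nu_1$, and the right side defines it under $\nu_0$. The stated expectation is at most $\sum_j|c_j|x_j<7$.

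Given its weight, let $v$ be uniform. The probability of any pattern on $k$ coordinates is then a polynomial in $|v|$ of degree at most $k$. Hence the marginals agree.
\end{proof}

For the last lemma, consider the anticommuting four-qubit strings $\gamma_1=XIII$, $\gamma_2=ZXII$, $\gamma_3=ZZXI$ and $\gamma_4=ZZZX$. Define
\[
\bar X=(\gamma_1+\gamma_2)/\sqrt2,\qquad \bar Z=(\gamma_3+\gamma_4)/\sqrt2,\qquad \bar Y=i\bar X\bar Z .
\]
These operators satisfy the Pauli relations. For an operator $A$ on $N$ qubits, let $\bar A$ be the operator on $4N$ qubits obtained by making this substitution in the Pauli expansion of $A$. Up to a fixed unitary on each block of four qubits, $\bar A=A\otimes I$.

\begin{lemma}\label{lem:gauss}
Let $H$ act on $N$ qubits with $\|H\|=O(N)$, and let $\rho$ be a state. There is a random vector $\phi$ on $4N$ qubits with the following properties as $N\to\infty$.
\begin{enumerate}
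\item With probability $1-o(1)$, $\phi$ is a unit vector whose fidelity and energy for $\bar H$ are within $o(1)$ of those of $\rho$ for $H$.
\item Let $N\le T\le2^{N/10}$. Suppose that $\tr(\rho P)$ can be estimated to error $\delta$ in time $\poly(T,1/\delta)$ for Pauli strings $P$ of weight at most $C\log T$, where $C$ is an absolute constant. Then any classical algorithm of time $T$ with sample-and-query access to $\phi$ can be simulated in time $\poly(T)$, up to total variation distance $0.01+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $D=16^N$ and $\theta=N^{-2}$, and define
\[
\Sigma=(1-\theta)\sum_P\tr(\rho P)\,\bar P+\theta I ,
\]
where $P$ ranges over all Pauli strings on $N$ qubits. Then $\Sigma/D$ is the encoding of $\rho\otimes(I/8)^{\otimes N}$, mixed with weight $\theta$ with the maximally mixed state. Hence $\Sigma\succeq\theta I$ and $\|\Sigma/D\|\le8^{-N}$.

The operators $I,\bar X,\bar Y,\bar Z$ have their nonzero entries in disjoint positions. The entries of the last three have modulus at most $2^{-1/2}$. It follows that $\Sigma_{xx}=1$. It also follows that, if $x$ and $y$ differ in $k\ge1$ blocks, then
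\begin{equation}\label{entry}
\Sigma_{xy}=c_{xy}\tr(\rho P_{xy}),\qquad|c_{xy}|\le2^{-k/2},
\end{equation}
for a known number $c_{xy}$ and a known Pauli string $P_{xy}$ of weight $k$.

\textbf{The vector.}
Let $\xi$ be a circular complex Gaussian vector with covariance $\Sigma/D$. For Hermitian $A$, the form $\xi^\dagger A\xi$ has mean $\tr(A\Sigma)/D$ and variance at most $8^{-N}\|A\|^2$. By Chebyshev's inequality, with probability $1-o(1)$ it is within $2^{-N}\|A\|$ of its mean for each $A\in\{I,\bar\Pi_0,\bar H\}$. Also, $D|\xi_x|^2\le4N$ for all $x$, except with probability $De^{-4N}=o(1)$. Call the intersection of these events good.

Choose an independent uniform index $x_*$. Set $\phi_x=(1+2^{-N})^{-1/2}\xi_x$ for $x\ne x_*$. On the good event, we can choose $\phi_{x_*}\ge0$ so that $\|\phi\|=1$, and then $\|\phi-\xi\|=O(2^{-N/2})$. Since $\theta\|H\|=o(1)$, part 1 follows.

\textbf{Removing the samples.}
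Answer every amplitude query by $(1+2^{-N})^{-1/2}\xi_x$. Produce each sample by rejection, with at most $N^2$ trials: draw a uniform $x$ and accept it with probability $\min\{1,D|\xi_x|^2/(4N)\}$. On the good event, this changes the law of each sample by $O(2^{-N/2}+e^{-N/5})$.

The modified run reads at most $T'=TN^2$ entries of $\xi$. It is independent of $x_*$, so it reads that entry with probability at most $T'/D$. Altogether, the output changes by $o(1)$ in total variation.

\textbf{Simulating the queries.}
Put $\lambda=10^{-5}/T'$ and $\delta=\theta\lambda/T'$. We approximate each entry of $\Sigma$ to within $\delta$ using \eqref{entry}. If $2^{-k/2}\le\delta$, we use $0$. Otherwise $k=O(\log T)$, and we use the given estimator.

Taking medians reduces the failure probability of each estimate to $2^{-N}D^{-2}$. We may therefore regard the estimates as one Hermitian matrix $\widetilde\Sigma$, entrywise within $\delta$ of $\Sigma$, whose entries are computed when first needed. The simulator draws each newly requested entry of $\sqrt D\,\xi$ from its conditional Gaussian law, computed with $\widetilde\Sigma$ in place of $\Sigma$.

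Fix the coins of the algorithm, and assume without loss of generality that it reads exactly $T'$ distinct entries. For a vector $a$ of answers, let $\Sigma_a$ and $\widetilde\Sigma_a$ be the principal submatrices at the queries made along $a$. Then $\|\Sigma_a-\widetilde\Sigma_a\|\le\theta\lambda$, so
\[
(1-\lambda)\Sigma_a\preceq\widetilde\Sigma_a\preceq(1+\lambda)\Sigma_a .
\]
In particular, the simulator's conditional laws are well defined.

By the chain rule, the true density of $a$ is $\pi^{-T'}\det(\Sigma_a)^{-1}\exp(-a^\dagger\Sigma_a^{-1}a)$. The simulated density has the same form with $\widetilde\Sigma_a$. The logarithm of their ratio is at most $\lambda T'+2\lambda\,a^\dagger\Sigma_a^{-1}a$. Under the true law, $a^\dagger\Sigma_a^{-1}a$ is a sum of $T'$ squared normalized prediction errors, so its mean is $T'$. The relative entropy is therefore at most $3\lambda T'$. Pinsker's inequality bounds the total variation distance by $0.01$.
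\end{proof}

\end{document}
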